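# Least Tracking Error at Every Broadcast Rate Over Large High-Degree Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Many adaptive networks save energy by transmitting less often. We determine how small their error can be. In our model, $N$ statistically identical nodes track a Gaussian random walk from regression data in Gaussian noise, and a node broadcasts once every $p$ instants on average. Messages are noiseless, may have any length, and may be relayed within a sampling interval. We prove a lower bound on the mean-square deviation for every topology and every protocol, including nonlinear and event-triggered ones. With the drift covariance scaled as $1/N$, the bound is exact as $N\to\infty$ whenever the network has a connected dominating set of size $o(N)$, in particular when its minimum degree diverges. The limit is a variational formula involving a single node. In this limit, staggered periodic transmission of reserved data is optimal among data-independent schedules. For white Gaussian regressors and isotropic drift, its error grows as $p^{1/3}$, whereas the error of synchronous periodic transmission grows at least linearly. For the same data and a fixed filter length, the optimum over all protocols grows as $(p/\ln p)^{1/3}$, and we identify its leading constant.

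**INDEX TERMS** Adaptive networks, distributed estimation, reduction of communication, data reservation, event-triggered communication, fundamental limits.

## I. INTRODUCTION

The nodes of an adaptive network estimate a common parameter by combining their own measurements with messages from their neighbors. In the diffusion least-mean-squares (LMS) algorithm [2], every node transmits at every instant. Because transmission is expensive, many variants activate links at random [3], send part of an estimate [4], or transmit only when the data are informative [5].

Lee, Kong, Song, and Kim [1] introduced data-reserved periodic diffusion LMS (DR-PDLMS). All nodes store their measurements, process them every $p$ instants, and then communicate together. Their analysis describes how the error of this algorithm changes with $p$, and their simulations compare it with other schemes of equal cost. They also point out that a drifting parameter is the weak point of periodic operation.

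Behind these comparisons lies a basic question. *What is the least tracking error that any method can reach with a fraction $1/p$ of the transmissions?* An answer has to cover event-triggered methods, in which even silence carries information.

We answer this question for large networks of identical nodes that have a small relay backbone. Under the model of Section III, the contributions are as follows.

- We bound the error of every protocol on every finite network. If the backbone has size $o(N)$, the bound is attained as $N\to\infty$, for every $p$ and every filter length $M$ (Theorem 1).
- For data-independent schedules and integer $p$, the limiting bound is given by a $p$-step Riccati recursion. It is attainable if and only if the backbone has size $o(N)$. The optimal schedule is periodic with data reservation, as in [1], but the nodes are evenly staggered (Theorem 2).
- For white Gaussian regressors and isotropic drift, we evaluate the gain from event triggering in the large-network limit. For slow drift and a fixed ratio of period to time constant, the relative gain is $O(\sqrt{\ln M/M})$. For fixed $M$ and fixed drift, the gain grows as $(\ln p)^{1/3}$ (Theorem 3).

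Section II reviews earlier work, and Section III formulates the problem. Section IV describes the staggered algorithm. Section V proves the main theorem, and Section VI compares classes of protocols. Section VII gives a numerical example.

*Notation:* All data are real. We write $\|\cdot\|$ for the Euclidean, $\ell^2$, or operator norm, and $\operatorname{var}(Y|\mathcal G)=\mathrm E\|Y-\mathrm E[Y|\mathcal G]\|^2$. The letters $c,C$ denote positive constants that may change from line to line.

## II. RELATED WORK

The analyses in [1], [3]–[5] concern particular algorithms, as do the recent tracking bounds for compressed LMS in [6]. For a constant parameter, Sahu et al. [7] relate the order of the error to the communication cost, and Fellouris [8] attains asymptotic efficiency with infrequent triggered messages. These works do not give the least steady-state tracking error at a prescribed rate.

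For one sensor that observes a scalar Wiener process directly, threshold sampling improves on periodic sampling by a factor of three [9], [10]. The role of dimension is studied in [11]. Sending only extreme observations is the principle of censoring [12]. Staggering the sensors of a tracking system was studied by Niu et al. [13].

Many-sensor limits under constraints on bits are the subject of the CEO problem [14], including its causal version [15]. Our lower bound uses the van Trees inequality [16] and the product structure of a public transcript. Barnes et al. [17] combine these tools for static estimation with limited bits. Lemma 1 below is related to the bound on Fisher information by mutual information in [18].

To our knowledge, the exact reduction of network tracking to a single-node triggering problem is new, as is the evaluation of that problem through a Hankel norm.

## III. PROBLEM FORMULATION

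### A. DATA AND PROTOCOLS

Let $G$ be a connected undirected graph with $N$ nodes. At time $i\ge1$, node $k$ observes the sample $(u_{k,i},d_k(i))$, where

$$d_k(i)=u_{k,i}w_i+v_k(i),\qquad w_i=w_{i-1}+q_i\in\mathbb R^M,\qquad w_0=0. \tag{1}$$

*Assumption 1:* All the variables $q_i,u_{k,i},v_k(i)$ are independent. We have $v_k(i)\sim\mathcal N(0,1)$ and $q_i\sim\mathcal N(0,Q/N)$ with $Q>0$. The row vectors $u_{k,i}$ have a common law with finite fourth moments and $R=\mathrm Eu_{k,i}^Tu_{k,i}>0$.

For a fixed network, the factor $1/N$ is only a normalization. When $N\to\infty$, we hold $Q$ and the regressor law fixed, so that the time constant of the centralized filter has a finite limit.

Each sampling instant is followed by a fixed finite sequence of slots, each assigned to one node. In its slot, a node either stays silent or broadcasts an arbitrary message, which its neighbors receive without error. After the last slot, node $k$ outputs an estimate $\hat w_{k,i}$.

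A *protocol* specifies the decisions, messages, and estimates as measurable functions of what the node has observed and of an independent public random seed. It is *scheduled* if the decisions to broadcast depend only on the seed.

A protocol has *budget* $1/p$, where $p\ge1$, if the expected number of broadcasts up to time $T$ is at most $NT/p+o(T)$. Relayed messages are counted. Its mean-square deviation is

$$\mathrm{MSD}=\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^T\sum_{k=1}^N\mathrm E\|\hat w_{k,i}-w_i\|^2 .$$

Let $\mathcal M(G,p)$ be the infimum of $N\cdot\mathrm{MSD}$ over protocols with budget $1/p$. Let $\mathcal M^{\rm s}(G,p)$ be the infimum over scheduled ones.

A *backbone* is a connected set of nodes that contains, or is adjacent to, every node. Let $\beta(G)$ be the smallest size of a backbone. By forwarding along a spanning tree to a root and back, such a set can deliver all the broadcasts of one instant to every node with at most $2\beta(G)$ further broadcasts. If the minimum degree tends to infinity, then $\beta(G)/N\to0$ [19].

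### B. THE SINGLE-NODE PROBLEM

Consider one node that observes independent pairs $z_i=(u_i,v_i)$ with the law in Assumption 1. Put $\xi_i=u_i^Tv_i$.

A *rule* $\pi$ acts on a frame of some finite length $L$. It consists of a seed independent of the data and of decisions $a_i\in\{0,1\}$, where $a_i$ depends on the seed and on $z_1,\dots,z_i$. We require $a_L=1$. The rate of the rule is $L^{-1}\sum_i\mathrm Ea_i$. The rule is *scheduled* if its decisions depend only on the seed.

Repeat the rule on consecutive frames covering $\mathbb Z$, with independent seeds and a uniformly random offset. At time $i$, an observer knows the offset, the seeds, the decisions so far, and all data up to the last transmission. Call this information $\mathcal O_i$.

A *kernel* is a square-summable sequence $\varphi=(\varphi_s)_{s\ge0}$ of $M\times M$ matrices. Define

$$X_i=\sum_{s\ge0}\varphi_s^T\xi_{i-s},\qquad F_\pi(\varphi)=\mathrm E\big\|\mathrm E[X_i|\mathcal O_i]\big\|^2,\qquad F_r(\varphi)=\sup_{\operatorname{rate}(\pi)\le r}F_\pi(\varphi). \tag{2}$$

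Thus $F_r$ is the largest part of the variance of a filtered noise that transmissions at rate $r$ can explain. In particular, $F_1(\varphi)=\sum_s\operatorname{Tr}(\varphi_s^TR\varphi_s)$. We use three elementary properties.

1. Each $F_\pi$ is a nonnegative quadratic form bounded by $F_1$. Hence $F_r$ is continuous on $\ell^2$.
2. Earlier frames are fully known to the observer. Hence $F_1-F_\pi$ is the average of $\operatorname{var}(X_i|\mathcal O_i)$ over one frame, with the terms from earlier frames omitted.
3. Rules of lengths $L_1,L_2$ can be mixed on frames of length $L_1L_2$, with the seed choosing which one to repeat. This averages their rates and their forms $F_\pi$. Hence $F_r$ is concave and continuous in $r>0$, and $F_{\lambda r}\ge\lambda F_r$ for $0<\lambda\le1$.

Write $\nabla\varphi_s=\varphi_s-\varphi_{s+1}$, and set

$$\Delta(\varphi)=\sum_s\operatorname{Tr}(\nabla\varphi_s^TQ^{-1}\nabla\varphi_s),\qquad J(\varphi)=2\operatorname{Tr}\varphi_0-\Delta(\varphi),$$

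$$\Phi(p)=\sup_\varphi\{J(\varphi)-F_{1/p}(\varphi)\}. \tag{3}$$

Restricting (2) to scheduled rules defines $F_r^{\rm s}$ and $\Phi^{\rm s}(p)$. Properties 1–3 hold for that class too.

## IV. STAGGERED DATA-RESERVED PERIODIC LMS

Let $p$ be an integer. Let $P_p$ be the positive definite solution of the centralized Riccati equation $P^{-1}=(P+Q)^{-1}+R$. Define

$$P_j^{-1}=(P_{j+1}+Q)^{-1}+\frac jpR,\qquad j=p-1,\dots,1. \tag{4}$$

The algorithm in Table 1 keeps the reservation of data and the $p$ sequential adaptations of [1]. Its nodes take turns to transmit, and they send the reserved samples themselves.

**TABLE 1.** Staggered data-reserved periodic LMS.

> Set $\bar w_0=0$ and omit samples with time index below 1. At each time $i\ge1$:
>
> *Transmission.* Each node $l\equiv i\pmod p$ broadcasts its reserved samples, and the backbone relays them.
>
> *Adaptation.* Let $\mathcal A_j$ be the set of nodes whose turn fell in the last $j$ instants. Every node sets $y^{(p+1)}=\bar w_{i-1}$. For $j=p,\dots,1$, with $t=i-j+1$, it computes
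> $$y^{(j)}=y^{(j+1)}+\frac1NP_j\sum_{l\in\mathcal A_j}u_{l,t}^T\big(d_l(t)-u_{l,t}y^{(j+1)}\big).$$
>
> *Output.* Store $\bar w_i=y^{(p)}$ and output $\hat w_{k,i}=y^{(1)}$.

The algorithm uses at most $1/p+2\beta(G)/N$ broadcasts per node and instant. On a complete graph, no relaying is needed.

As $N\to\infty$, its value of $N\cdot\mathrm{MSD}$ tends to $\operatorname{Tr}P_1$. To see this, note that $N^{-1}\sum_{l\in\mathcal A_j}u_{l,t}^Tu_{l,t}$ tends to $R_j=jR/p$ in mean square and is independent of the error entering step $j$. The affine map that updates the scaled error covariance therefore converges to

$$\Sigma\mapsto(I-P_jR_j)(\Sigma+Q)(I-P_jR_j)^T+P_jR_jP_j .$$

With $P_{p+1}=P_p$, we have $I-P_jR_j=P_j(P_{j+1}+Q)^{-1}$, so this map sends $P_{j+1}$ to $P_j$. For $j=p$ the map is stable, because $P_p(P_p+Q)^{-1}$ has its eigenvalues in $(0,1)$. Thus the scaled steady-state error covariance of $\bar w_i$ tends to $P_p$, and that of the output tends to $P_1$.

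## V. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. THE OPTIMAL TRADE-OFF

**Theorem 1:** Let Assumption 1 hold and let $p\ge1$.

(a) On every network with $N$ nodes,

$$\mathcal M(G,p)\ge\sup_\varphi\Big\{J(\varphi)-\Big(1-\frac1N\Big)F_{1/p}(\varphi)-\frac1NF_1(\varphi)\Big\}. \tag{5}$$

The right side increases to $\Phi(p)$ as $N\to\infty$.

(b) If $\beta(G_N)=o(N)$, then

$$\lim_{N\to\infty}\mathcal M(G_N,p)=\Phi(p).$$

Both statements also hold with $\mathcal M^{\rm s},F^{\rm s},\Phi^{\rm s}$ in place of $\mathcal M,F,\Phi$.

### B. PROOF OF THE LOWER BOUND

By continuity, we may take $\varphi$ to be finitely supported. Fix a protocol with finite MSD, a horizon $T$, a node $k$, and a time $i\le T$ beyond the support of $\varphi$. Let $X_{l,i}$ be the sum in (2) formed from the regressors and noises of node $l$, omitting times below 1. Put

$$e=\sqrt N(\hat w_{k,i}-w_i),\qquad S=-\sqrt N\sum_s\nabla\varphi_s^TQ^{-1}q_{i-s}+\frac1{\sqrt N}\sum_lX_{l,i}.$$

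Given the seed and all samples up to time $i$, the path $(w_1,\dots,w_i)$ is Gaussian. The $m$th entry of $S$ is the derivative of its log-density in the direction that shifts each $w_j$ by the $m$th column of $\varphi_{i-j}/\sqrt N$. Integration by parts gives $\mathrm Ee^TS=\operatorname{Tr}\varphi_0$. Independence gives $\mathrm E\|S\|^2=\Delta(\varphi)+F_1(\varphi)$.

Let $\mathcal G$ be any $\sigma$-field that determines $e$ and the parameter path. Expanding $\mathrm E\|e-\mathrm E[S|\mathcal G]\|^2\ge0$ yields

$$\mathrm E\|e\|^2\ge J(\varphi)-F_1(\varphi)+\frac1N\operatorname{var}\Big(\sum_lX_{l,i}\,\Big|\,\mathcal G\Big). \tag{6}$$

We take $\mathcal G$ to be generated by:

- the public seed and the parameter path up to time $T$;
- the pattern of used slots up to time $i$;
- the samples of node $k$ up to time $i$;
- the samples of each other node up to its last broadcast at or before time $i$.

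These data determine every message sent so far, and hence $e$.

Fix their values. The only remaining constraint is that the unrevealed samples of each node lead that node to stay silent. The messages it has heard are already fixed, so this constraint defines a product set. The unrevealed samples of different nodes are therefore conditionally independent, and

$$\operatorname{var}\Big(\sum_lX_{l,i}\,\Big|\,\mathcal G\Big)=\sum_{l\ne k}\operatorname{var}(X_{l,i}|\mathcal G). \tag{7}$$

Now view node $l$ as a single node. Its seed consists of the public seed, the parameter path, and all regressors and noises of the other nodes. This seed is independent of the pairs $(u_{l,j},v_l(j))$. Let $a_j$ indicate whether $l$ broadcasts at time $j$, and add a transmission at time $T$. This defines a rule of length $T$, with some rate $r_l$.

For $l\ne k$, the observer of this rule can simulate the network up to time $i$, so its information contains $\mathcal G$. By Property 2,

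$$\frac1T\sum_{i\le T}\operatorname{var}(X_{l,i}|\mathcal G)\ge F_1(\varphi)-F_{r_l}(\varphi),$$

where $\mathcal G$ varies with $i$.

Average (6) over $k$ and $i$, and use (7). The finitely many initial times are negligible as $T\to\infty$. The mean of the rates $r_l$ is at most $1/p+o(1)$, so Property 3 gives (5).

Since $F_1\ge F_{1/p}$, the expression in (5) increases with $N$ for each $\varphi$, and its supremum tends to $\Phi(p)$. A scheduled protocol gives scheduled rules, so the same proof covers that case. ∎

### C. PROOF THAT THE BOUND IS ATTAINED

*Step 1: Choice of a rule and a kernel.* Fix $\varepsilon\in(0,1)$ and let $r=(1-\varepsilon)/p$. Let $\pi_0$ be a periodic rule of rate at most $r$. It satisfies $F_{\pi_0}(\varphi)\ge c\|\varphi\|^2$. For rules $\pi$ of rate at most $r$, consider

$$J(\varphi)-(1-\varepsilon)F_\pi(\varphi)-\varepsilon F_{\pi_0}(\varphi).$$

This function is affine under mixing of rules. It is concave and continuous in $\varphi$, hence weakly upper semicontinuous. It vanishes at $\varphi=0$ and is negative outside a fixed ball of $\ell^2$, which is weakly compact. Under these conditions, Fan's minimax theorem [20] permits exchanging $\inf_\pi$ and $\sup_\varphi$.

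By Property 3 and homogeneity, the common value is at most

$$\sup_\varphi\{J(\varphi)-(1-\varepsilon)^2F_{1/p}(\varphi)\}\le\frac{\Phi(p)}{(1-\varepsilon)^2}.$$

Mix a nearly optimal rule with $\pi_0$, and call the mixture $\pi$. Its rate is at most $r$, and $J-F_\pi$ has a maximizer $\varphi\in\ell^2$ with value

$$V\le(1-\varepsilon)^{-2}\Phi(p)+\varepsilon.$$

Put $\psi_i=\mathrm E[X_i|\mathcal O_i]$ and $K_s=\mathrm E\psi_i\xi_{i-s}^T$. The first-order condition at $\varphi$ states that, for every kernel $\chi$,

$$\operatorname{Tr}\chi_0=\sum_s\operatorname{Tr}(\nabla\varphi_s^TQ^{-1}\nabla\chi_s)+\sum_s\operatorname{Tr}(K_s\chi_s).$$

Taking $\chi=\varphi$ gives

$$V=\Delta(\varphi)+\mathrm E\|\psi_i\|^2. \tag{8}$$

Taking kernels with a single nonzero column gives, for every finitely supported vector sequence $(y_s)$,

$$y_0-\sum_sK_sy_s=\sum_s\nabla\varphi_s^TQ^{-1}(y_s-y_{s+1}). \tag{9}$$

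*Step 2: The protocol.* Divide time into epochs of a fixed length $T>2p/\varepsilon$, and number the instants of the current epoch $1,\dots,T$. During an epoch, all nodes share a reference vector $\bar w$, which is zero in the first epoch.

Each node runs a fresh, independent, stationary copy of $\pi$. For $j\le0$, its inputs are simulated pairs $(u_j,v_j)$ drawn from the public seed. For $1\le j\le T$, the input of node $l$ is

$$\big(u_{l,j},\,d_l(j)-u_{l,j}\bar w\big)=\big(u_{l,j},\,v_l(j)+u_{l,j}\theta_j/\sqrt N\big),\qquad \theta_j=\sqrt N(w_j-\bar w).$$

When the rule calls for a transmission, the node broadcasts its reserved inputs. The backbone relays at every instant. Hence every node has the observer's information for all $N$ copies.

For each $i\le T$, choose a bounded, zero-mean, $\mathcal O_i$-measurable function $\tilde\psi_i$ that approximates $\psi_i$ in mean square. Let $\tilde\psi_{l,i}$ be its value on the copy run by node $l$. Every node outputs

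$$\hat w_i=\bar w+\frac1N\sum_l\tilde\psi_{l,i}.$$

At time $T$, every node also broadcasts its current sample. The next reference is

$$\bar w+\frac1NR^{-1}\sum_lu_{l,T}^T\big(d_l(T)-u_{l,T}\bar w\big).$$

*Step 3: Accuracy of the reference.* Let $\eta=\sqrt N(w_0-\bar w)$ at the start of an epoch, and let $\hat R=N^{-1}\sum_lu_{l,T}^Tu_{l,T}$. The next value of $\eta$ is

$$(I-R^{-1}\hat R)\theta_T-R^{-1}N^{-1/2}\sum_lu_{l,T}^Tv_l(T).$$

The two terms are orthogonal. The first has second moment at most $(C/N)(\mathrm E\|\eta\|^2+T\operatorname{Tr}Q)$. The second has second moment $\operatorname{Tr}R^{-1}$ and a bounded fourth moment.

For large $N$, induction gives $\mathrm E\|\eta\|^2\le\operatorname{Tr}R^{-1}+1$ in every epoch. Moreover, $\theta=(\theta_1,\dots,\theta_T)$ is the sum of a vector with bounded fourth moment and a vector with second moment $O(1/N)$, uniformly over epochs.

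*Step 4: Error and rate.* Given $\theta$, the copies are independent and identically distributed. The expectation of a bounded function under a Gaussian shift has bounded first and second derivatives in the shift. Consequently, with $\tilde K_{ij}=\mathrm E\tilde\psi_i\xi_j^T$,

$$\Big\|\sqrt N\,\mathrm E[\tilde\psi_{l,i}|\theta]-\sum_{j=1}^i\tilde K_{ij}\theta_j\Big\|\le C\min\Big\{\|\theta\|,\frac{\|\theta\|^2}{\sqrt N}\Big\}.$$

By Step 3, the right side tends to zero in mean square, uniformly over epochs.

The conditional second moment of $\tilde\psi_{l,i}$ and the conditional transmission probabilities differ from their values at $\theta=0$ by at most $C\|\theta\|/\sqrt N$. The rate of the protocol is therefore at most $r+1/T+2\beta(G_N)/N+o(1)$, which is below $1/p$ for large $N$.

Splitting the error into conditional variance and bias gives

$$N\,\mathrm E\|\hat w_i-w_i\|^2\le\mathrm E\|\tilde\psi_i\|^2+\mathrm E\Big\|\theta_i-\sum_{j=1}^i\tilde K_{ij}\theta_j\Big\|^2+o(1).$$

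As $\tilde\psi_i\to\psi_i$, we have $\tilde K_{ij}\to K_{i-j}$. Apply (9) with $y_s=\theta_{i-s}$ for $s<i$ and $y_s=0$ otherwise:

$$\theta_i-\sum_{j=1}^iK_{i-j}\theta_j=\sum_{s<i}\nabla\varphi_s^TQ^{-1}\sqrt Nq_{i-s}+\nabla\varphi_{i-1}^TQ^{-1}\eta .$$

The second moment of this vector is at most $\Delta(\varphi)+C\|\nabla\varphi_{i-1}\|^2$, with $C$ independent of $T$. Averaging over $i$ and using (8), we obtain

$$\limsup_{N\to\infty}\mathcal M(G_N,p)\le V+O(1/T).$$

Let $T\to\infty$ and then $\varepsilon\to0$. If only scheduled rules are used in Step 1, the protocol is scheduled. This proves Theorem 1. ∎

## VI. PERFORMANCE COMPARISON

### A. SCHEDULED PROTOCOLS

**Theorem 2:** Let Assumption 1 hold and let $p\ge2$ be an integer.

(a) $\Phi^{\rm s}(p)=\operatorname{Tr}P_1$, the limiting value of the algorithm in Table 1.

(b) $\mathcal M^{\rm s}(G_N,p)\to\operatorname{Tr}P_1$ if and only if $\beta(G_N)=o(N)$.

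(c) Scheduled protocols that communicate only at multiples of $p$, such as DR-PDLMS, satisfy

$$\liminf_{N\to\infty}N\cdot\mathrm{MSD}\ge\operatorname{Tr}P_p+\frac{p-1}2\operatorname{Tr}Q.$$

*Proof:* (a) Under a scheduled rule, $\mathrm E[X_i|\mathcal O_i]$ is the sum of the revealed terms. The term at lag $s$ is revealed only if one of the last $s+1$ decisions equals 1. This has probability at most $\min\{1,(s+1)/p\}$, and the periodic rule attains equality for all $s$. Hence

$$F^{\rm s}_{1/p}(\varphi)=\sum_s\min\Big\{1,\frac{s+1}p\Big\}\operatorname{Tr}(\varphi_s^TR\varphi_s). \tag{10}$$

Set $P_j=P_p$ for $j>p$. Apply the identity

$$\min_{y'}\big\{(y-y')^TQ^{-1}(y-y')+y'^TP^{-1}y'\big\}=y^T(P+Q)^{-1}y$$

to each column and each lag. Telescoping with (4) gives

$$\Delta(\varphi)+F^{\rm s}_{1/p}(\varphi)\ge\operatorname{Tr}(\varphi_0^TP_1^{-1}\varphi_0).$$

Equality holds for the geometrically decaying kernel $\varphi_{s+1}=P_{s+2}(P_{s+2}+Q)^{-1}\varphi_s$. The optimal choice $\varphi_0=P_1$ proves (a).

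(c) For a scheduled protocol, let $n_s$ be the number of nodes whose sample from time $i-s$ can reach node $k$ by time $i$ along a chain of broadcasts. Node $k$ itself is counted. In (6), let $\mathcal G$ be generated by these samples, the seed, and the parameter path. This gives

$$\mathrm E\|e\|^2\ge J(\varphi)-\sum_s\frac{\mathrm En_s}N\operatorname{Tr}(\varphi_s^TR\varphi_s). \tag{11}$$

Under the hypothesis of (c), $n_s=1$ for $s<a$, where $a=i\bmod p$. The calculation in (a), with weight 0 at these lags and weight 1 elsewhere, gives the limiting bound $\operatorname{Tr}(P_p+aQ)$. Averaging over $a$ proves (c).

(b) Sufficiency follows from Theorem 1. For necessity, suppose that $\beta(G_N)>2\varepsilon N$ along a subsequence.

Every nonempty connected set of at most $\varepsilon N$ nodes then leaves more than $\varepsilon N$ nodes outside its closed neighborhood. Otherwise, repeatedly adding a neighbor of the set that is adjacent to an uncovered node would give a backbone of size at most $2\varepsilon N$.

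Suppose that $m$ broadcasts occur at time $i$. The chains starting from any one of the last $\lfloor\varepsilon N\rfloor$ broadcasts use a connected set of at most $\varepsilon N$ transmitters. They therefore miss more than $\varepsilon N$ nodes. Hence the number of pairs $l\ne k$ for which the current sample of $l$ reaches $k$ is at most

$$\min\big\{N^2,\ mN-\varepsilon N\min(m,\lfloor\varepsilon N\rfloor)\big\}\le(1-\varepsilon^2/3)\,mN$$

for large $N$, as is seen by treating $m\le2N$ and $m>2N$ separately.

Thus the long-run average of $\mathrm En_0/N$ over nodes and times is at most $(1-\varepsilon^2/3)/p+1/N$. For $s\ge1$, the corresponding average is at most $\min\{1,(s+1)/p\}+1/N$. Inserting truncations of the optimal kernel from (a) into (11) gives

$$\liminf\mathcal M^{\rm s}(G_N,p)\ge\operatorname{Tr}P_1+\frac{\varepsilon^2}{3p}\operatorname{Tr}(P_1RP_1)$$

along the subsequence. ∎

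### B. EVENT-TRIGGERED PROTOCOLS

*Assumption 2:* $u_{k,i}\sim\mathcal N(0,I)$ and $Q=\gamma^2I$.

For a locally absolutely continuous function $f$ on $[0,\infty)$, put $J_0(f)=2f(0)-\int f'^2$. Let $H_f$ be the Hankel operator on $L^2(0,\infty)$ with kernel $f(s+t)$. Define

$$\Psi(x)=\sup_f\Big\{J_0(f)-\int\min(1,t/x)f^2\,dt\Big\},$$

$$\kappa_0=\sup_f\Big\{J_0(f)-\int tf^2\,dt\Big\},\qquad \kappa=\sup_f\big\{J_0(f)-\|H_f\|^2\big\}. \tag{12}$$

In the first two problems, let $W(t)$ be the weight multiplying $f^2$. Integration by parts shows that the maximizer is the decaying solution of $f''=Wf$ with $f'(0)=-1$, and that the maximum is $f(0)$. In particular, in terms of the Airy function,

$$\kappa_0=\mathrm{Ai}(0)/|\mathrm{Ai}'(0)|=1.3717\ldots$$

**Theorem 3:** Let Assumptions 1 and 2 hold, and let $p\to\infty$ through the integers.

(a) If $M\ge2$ and $x=\gamma p$ are fixed, then

$$\frac{\Phi^{\rm s}(p)}{M\gamma}\to\Psi(x),\qquad \liminf\frac{\Phi(p)}{\Phi^{\rm s}(p)}\ge1-C_x\sqrt{\frac{\ln M}M},$$

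where $C_x$ depends only on $x$.

(b) If $M$ and $\gamma$ are fixed, then

$$\Phi^{\rm s}(p)\sim\kappa_0M(\gamma^4p)^{1/3},\qquad \Phi(p)\sim\kappa M\Big(\frac{3M\gamma^4p}{4\ln p}\Big)^{1/3}.$$

Moreover, $\kappa_0\le\kappa\le\frac{15}8\left(\frac25\right)^{1/3}=1.3815\ldots$

The proof rests on two lemmas under the same assumptions. The first limits what the timing of transmissions can add to a schedule. The second shows that reporting rare, large noise excursions attains this limit.

*Lemma 1:* Let $f$ be continuously differentiable, with $f$ and $f'$ decaying exponentially. Let $\varphi_s=f(s/\tau)I$, and let $m$ be an integer with $1\le m\le\min(\tau,p)$. Then

$$\sqrt{F_{1/p}(\varphi)}\le\Big[M\tau\Big(\int\min\Big(1,\frac{t\tau}p\Big)f^2dt+\frac{Cm}p\Big)\Big]^{1/2}+\big(\tau\|H_f\|+Cm\big)\sqrt{\frac{2\ln(ep/m)}p}+\epsilon_\tau . \tag{13}$$

Here $C$ depends only on $f$. The term $\epsilon_\tau$ decays exponentially in $\tau$ when $M$ is fixed and $m/\tau$ is bounded away from zero.

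*Proof:* See Appendix A.

*Lemma 2:* Let $M$ be fixed and let $\tau=p^{1/3+o(1)}$. Let $b,g$ be compactly supported step functions on $[0,\infty)$ with unit $L^2$ norm. There are functions $g_p\to g$ uniformly, vanishing wherever $g$ does, such that every kernel satisfies

$$F_{1/p}(\varphi)\ge(1-o(1))\frac{4\ln p}{3p\tau^2}\Big(\sum_{a,s\ge0}b(a/\tau)\,g_p(s/\tau)\frac{\operatorname{Tr}\varphi_{a+s}}M\Big)^2 . \tag{14}$$

The $o(1)$ term does not depend on $\varphi$.

*Proof:* See Appendix B.

*Proof of Theorem 3:* We use the three time scales

$$\tau_1=1/\gamma,\qquad \tau_2=(p/\gamma^2)^{1/3},\qquad \tau_3=\Big(\frac{3Mp}{4\gamma^2\ln p}\Big)^{1/3}.$$

They serve for part (a), the scheduled claim in (b), and the unrestricted claim in (b), respectively. In each case we divide the objective in (3) by $M\gamma^2\tau$.

*Lower bounds.* Take $\varphi_s=\gamma^2\tau f(s/\tau)I$, with $f$ as in Lemma 1. The normalized $J(\varphi)$ tends to $J_0(f)$. By (10), the normalized $F^{\rm s}_{1/p}$ tends to $\int\min(1,t/x)f^2$ at scale $\tau_1$ and to $\int tf^2$ at scale $\tau_2$. This gives both scheduled lower bounds.

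At scale $\tau_1$, use the maximizer for $\Psi(x)$ in (13), with $m=\lfloor\min(\tau,p)/M\rfloor$. In the limit, the normalized $F_{1/p}$ exceeds its scheduled value by at most $C_x\sqrt{\ln M/M}$. Hence

$$\liminf\Phi(p)/(M\gamma)\ge\Psi(x)-C_x\sqrt{\ln M/M}.$$

At scale $\tau_3$, take $m=\lfloor\delta\tau\rfloor$ with $0<\delta<1$. Then $\ln(ep/m)\sim\frac23\ln p$, and the first term of (13) is negligible. The normalized $F_{1/p}$ is at most $(\|H_f\|+C\delta)^2+o(1)$. Letting $\delta\to0$ gives the lower bound $J_0(f)-\|H_f\|^2$.

These test functions suffice to reach $\kappa$. Indeed, suppose that $f'\in L^2$ and that $H_f$ is bounded. Both $H_f1_{[0,1]}$ and $f-H_f1_{[0,1]}$ lie in $L^2$, so $f\in L^2$. Multiplying $f$ by $e^{-\varepsilon t}$ does not increase $\|H_f\|$, and it changes $J_0$ by $o(1)$ as $\varepsilon\to0$. The product can be approximated in $L^1$ and in the Sobolev space $W^{1,2}$ by smooth functions of bounded support. This is enough because $\|H_h\|\le\|h\|_{L^1}$.

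*Upper bounds.* Choose kernels whose normalized objectives are nonnegative and within $o(1)$ of the supremum. Let $f_p$ be the piecewise linear function with $f_p(s/\tau)=\operatorname{Tr}\varphi_s/(M\gamma^2\tau)$. By Cauchy–Schwarz, the normalized objective is at most $J_0(f_p)-Y_p$, where $Y_p$ is the normalized value of $F^{\rm s}_{1/p}$ or $F_{1/p}$.

In each case, $Y_p$ is at least a positive constant times the square of a weighted average of $f_p$ over $[0,2]$. This follows from (10), or from (14) with $b=g=1_{[0,1)}$. Hence

$$|f_p(0)|\le C\big(\sqrt{Y_p}+\|f_p'\|_{L^2}\big).$$

Since $J_0(f_p)\ge Y_p$, both $f_p(0)$ and $\|f_p'\|_{L^2}$ are bounded. Every subsequence therefore has a further subsequence on which $f_p\to f$ locally uniformly and $\limsup J_0(f_p)\le J_0(f)$.

In the scheduled cases, (10) and Fatou's lemma give $\liminf Y_p\ge\int Wf^2$. At scale $\tau_3$, (14) gives

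$$\liminf Y_p\ge\Big(\iint b(t)g(s)f(s+t)\,ds\,dt\Big)^2$$

for every pair $b,g$. The supremum of the right side is $\|H_f\|^2$. This proves the upper bounds $\Psi(x)$, $\kappa_0$, and $\kappa$.

*Bounds on $\kappa$.* The squared Hilbert–Schmidt norm of $H_f$ is $\int tf^2$, so $\kappa\ge\kappa_0$. For $a>0$ and $g(t)=\sqrt{2a}\,e^{-at}$, integration by parts gives

$$f(0)=\frac a2\langle g,H_fg\rangle-\int(1+at)e^{-at}f'(t)\,dt .$$

Completing squares yields $J_0(f)-\|H_f\|^2\le a^2/4+5/(4a)$. Take $a^3=5/2$. ∎

## VII. NUMERICAL EXAMPLE

Table 2 evaluates Theorem 2 for $M=1$ and $R=Q=1$, at the periods used in [1]. The entries come from the formulas and are not simulation results. The centralized value is $0.618$.

**TABLE 2.** Limiting values of $N\cdot\mathrm{MSD}$.

| Period $p$ | Lower bound for synchronous protocols | Staggered protocol (scheduled optimum) |
|---|---|---|
| 2 | 1.118 | 0.894 |
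| 5 | 2.618 | 1.459 |
| 10 | 5.118 | 2.044 |

## VIII. DISCUSSION AND CONCLUSIONS

For large networks of identical nodes with a small backbone, the least tracking error at every broadcast rate is given by the single-node formula (3). The result supports the central idea of [1], since periodic transmission with data reservation is optimal among schedules. Staggering the nodes removes the linear loss under drift that synchronous operation incurs. For white Gaussian regressors and isotropic drift, event triggering adds little in the long-filter, slow-drift regime of Theorem 3(a). At a fixed filter length, however, its advantage grows without bound as transmissions become rare.

The exact statements take $N\to\infty$ before any limit in $p$, and only the lower bound (5) is claimed for finite $N$. That bound also applies to short messages, noisy links, and one hop per instant, because our protocols can simulate those restrictions. The attaining protocols use long noiseless messages and, on incomplete graphs, fast relaying. The exact trade-off on bounded-degree networks remains open, as does a closed form for $\Phi(p)$ at intermediate rates.

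## APPENDIX A
## PROOF OF LEMMA 1

We use two published results.

- *Talagrand's inequality* [21]. Let $Y$ have an absolutely continuous law $\nu$ on $\mathbb R$, and let $Z$ be the standard normal variable obtained from $Y$ by the quantile transform. Then $\mathrm E(Y-Z)^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$.
- *Nehari's theorem* [22]. If the Hankel matrix $(c_{n+n'})_{n,n'\ge0}$ is bounded, then $(c_n)$ extends to negative indices so that convolution by it on $\ell^2(\mathbb Z)$ has the same norm as that matrix.

Fix a rule of rate at most $1/p$. Run its frames on $1,\dots,T$, where $T$ is a multiple of $m$ and of the frame length, and omit earlier data. As $T\to\infty$, the time average of $\mathrm E\|\mathrm E[X_i|\mathcal O_i]\|^2$ tends to $F_\pi(\varphi)$.

*Blocks.* Split time into blocks of length $m$, and let $\delta=m/\tau$. Set $\tilde u_j=u_j$ if the block containing $j$ satisfies $\sum u^Tu\le(1+\delta)mI$, and set $\tilde u_j=0$ otherwise. Let $\tilde X_i$ be $X_i$ with $\tilde u$ in place of $u$. The rule still sees the true data.

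By the Chernoff bound for the entries of a Gaussian sample covariance, $X_i-\tilde X_i$ is exponentially small in mean square. This accounts for $\epsilon_\tau$. For scalars $y_j$ indexed by one block,

$$\Big\|\sum_j\tilde u_j^Ty_j\Big\|^2\le(1+\delta)m\sum_jy_j^2. \tag{15}$$

Let $A$ be the binary sequence marking the blocks that contain a transmission. The expected fraction of marked blocks is at most $m/p$. Hence the entropy of $A$ is at most $(T/p)\ln(ep/m)$.

Let $\mathcal U$ consist of all seeds and regressors. At a time $i$ in block $b$, give the observer $\mathcal U$, the entries of $A$ up to block $b$, and all noises up to the end of the last marked block among these. This information contains $\mathcal O_i$. Let $Y_i$ be the conditional mean of $\tilde X_i$ given it. It suffices to bound

$$\Sigma=\sum_i\mathrm E\|Y_i\|^2=\sum_i\mathrm EY_i^T\tilde X_i .$$

*Coupling.* Apply the quantile transform to the conditional law of $v_j$ given $(A,\mathcal U,v_1,\dots,v_{j-1})$. This gives a standard normal variable $g_j$ independent of those conditioning variables. Talagrand's inequality and the chain rule for mutual information give

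$$\sum_j\mathrm E(v_j-g_j)^2\le2\,\mathrm I(v;A\,|\,\mathcal U)\le\frac{2T}p\ln\frac{ep}m . \tag{16}$$

Substitute $v_j=g_j+y_j$ in $\tilde X_i$, where $y_j=v_j-g_j$. We bound the two resulting parts of $\Sigma$.

*The part containing $g$.* Whether $v_j$ is revealed at time $i$ is determined by $A$. If it is not revealed, then $Y_i$ is a function of $(A,\mathcal U,v_1,\dots,v_{j-1})$, so the term containing $g_j$ has zero expectation.

Averaged over $b$, the probability that block $b-n$ is revealed in block $b$ is at most $\min\{1,(n+1)m/p\}$. Each block has $\sum\|\tilde u_j\|^2\le(1+\delta)mM$. The $g_j$ are independent of one another and of $(A,\mathcal U)$. Thus the revealed terms have total second moment at most

$$T(1+\delta)mM\sum_{n\ge0}\min\Big\{1,\frac{(n+1)m}p\Big\}\max_{t\ge0,\ |t-n\delta|\le\delta}f(t)^2 .$$

By the decay of $f$ and $f'$, this is at most $T$ times the quantity in square brackets in (13). By Cauchy–Schwarz, this part of $\Sigma$ is at most $\sqrt{T\Sigma}$ times the first term of (13).

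*The part containing $y$.* For $i$ in block $b$ and $j$ in block $b'$, write

$$f\Big(\frac{i-j}\tau\Big)1_{\{j\le i\}}=f\big((b-b')\delta\big)1_{\{b'\le b\}}+\rho_{ij}.$$

Here $|\rho_{ij}|\le\alpha_{b-b'}$ for a sequence with $\sum_n\alpha_n\le C$. By (15) and Young's convolution inequality, the remainder maps $y$ to a sequence of norm at most $Cm\|y\|$.

If $b'>b$, then $Y_i$ is a function of $(\mathcal U,v_1,\dots,v_{j-1})$. Both $v_j$ and $g_j$ are centered given these variables, so $\mathrm EY_i^T\tilde u_j^Ty_j=0$. We may therefore extend $c_n=f(n\delta)$ to $n<0$ in any way without changing the expectation. We choose Nehari's extension.

The Hankel matrix of $(c_n)$ has norm at most $\|H_f\|/\delta+C$. This is because the kernel $f(s+t)$ and its step approximation on a grid of mesh $\delta$ differ by at most $C\delta$ in Hilbert–Schmidt norm. By (15), the extended main term maps $y$ to a sequence of norm at most

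$$m\sqrt{1+\delta}\,\big(\|H_f\|/\delta+C\big)\|y\|\le\big(\tau\|H_f\|+Cm\big)\|y\|.$$

By (16) and Cauchy–Schwarz, this part of $\Sigma$ is at most $\sqrt{T\Sigma}$ times the second term of (13). Divide by $\sqrt{T\Sigma}$, let $T\to\infty$, and take the supremum over rules. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Let $g$ vanish outside $[0,\ell)$, and let $n=\lceil\ell\tau\rceil$. Split time into windows of length $n$. For the window ending at time $t$, the seed selects a coordinate vector $e_t$ uniformly at random. Define

$$Z_t=\tau^{-1/2}\sum_{s<n}g(s/\tau)\,e_t^T\xi_{t-s}.$$

The node transmits at time $t$ if $Z_t>\lambda$, where $\lambda$ is chosen so that this event has probability $\varepsilon=n(1/p-1/p^2)$. Use frames made of whole windows, with length at least $p^2$. The rate is then at most $1/p$.

Given the regressors and $e_t$, the variable $Z_t$ is centered Gaussian with variance

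$$\sigma^2=\tau^{-1}\sum_sg(s/\tau)^2(u_{t-s}e_t)^2,$$

which tends to 1 in probability. The lower bound on Gaussian tails gives

$$\lambda^2\ge(2-o(1))\ln(1/\varepsilon)=\big(\tfrac43-o(1)\big)\ln p .$$

Put $\mu=\mathrm EZ_t1_{\{Z_t>\lambda\}}$, so that $\mu\ge\varepsilon\lambda$. The other coordinates of the regressors are centered and independent of $Z_t$ and the noises. Gaussian conditioning therefore gives

$$\mathrm E\big[\xi_{t-s}1_{\{Z_t>\lambda\}}\,\big|\,e_t\big]=\mu\tau^{-1/2}g_p(s/\tau)\,e_t,$$

where

$$g_p(s/\tau)=\frac{g(s/\tau)}\mu\,\mathrm E\Big[Z_t1_{\{Z_t>\lambda\}}\frac{(u_{t-s}e_t)^2}{\sigma^2}\Big].$$

By exchangeability, $g_p$ is constant on each step of $g$, and $(u_{t-s}e_t)^2$ may be replaced by its average over that step. On a nonzero step, the resulting ratio to $\sigma^2$ is bounded. It lies within any fixed distance of 1 except with probability $O(e^{-c\tau})$. Since $\mu$ is only polynomially small in $\tau$, we obtain $g_p\to g$ uniformly.

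The observer can compute

$$Y_i=\sum_{t\le i}b\Big(\frac{i-t}\tau\Big)\big(1_{\{Z_t>\lambda\}}-\varepsilon\big)e_t,$$

where $t$ ranges over the ends of windows. Different windows are independent, and a given instant ends a window with probability $1/n$. Hence

$$\mathrm E\|Y_i\|^2=(1+o(1))\frac{\varepsilon\tau}n,\qquad \mathrm EY_i^TX_i=\frac{\mu}{n\sqrt\tau}\sum_{a,s}b(a/\tau)\,g_p(s/\tau)\frac{\operatorname{Tr}\varphi_{a+s}}M .$$

By Cauchy–Schwarz, $F_\pi(\varphi)\ge(\mathrm EY_i^TX_i)^2/\mathrm E\|Y_i\|^2$. Finally,

$$\frac{\mu^2}{n\varepsilon}\ge\frac{\varepsilon\lambda^2}n\ge(1-o(1))\frac{4\ln p}{3p},$$

which proves (14). ∎
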